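# On optimal search distributions for the approximate domain optimization of difference-of-convex criteria

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We consider the maximization, over a convex body in $\mathbb R^n$, of deterministic and expected value criteria that are the difference of a known and an unknown convex function. We show that independent restarts from a fixed search distribution find approximate domain optimizers with the least possible number of evaluations, up to a polynomial factor and a small change in the imprecision. Our main result is that, on every convex body, a suitable distribution reaches the global optimum within $\epsilon$ after $(C/\epsilon)^{n/2}e^{o(n)}$ restarts. Here $C$ is an affine invariant of the domain and the known function, and $C/\epsilon\ge1$ is fixed. The Lebesgue measure can require the square of this number, and in the worst case the bound is sharp up to a factor $2^{n/2+o(n)}$. The cost of constructing the distribution is not counted. The same argument shows that, for fixed $\epsilon$, every convex body can be approximated within a factor $1-\epsilon$, about a suitable center, by a polytope with $\epsilon^{-n/2}e^{o(n)}$ vertices. This removes a factor $e^{O(n)}$ from the known bound. For criteria on the Euclidean ball with curvature bounded above, we obtain the complexity in closed form, up to polynomial factors.**

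## I. Introduction

Randomized methods for optimization over continuous domains come with finite-time guarantees of a particular kind. They return an *approximate domain optimizer*, a point that is beaten by more than $\epsilon$ on at most a fraction $\alpha$ of the domain [1], [2], [3]. Independent sampling finds one among about $1/\alpha$ extractions. To turn this into a guarantee on the optimal value of a Lipschitz criterion in dimension $n$, one has to take $\alpha$ of order $\epsilon^n$.

Lecchini-Visintini, Lygeros and Maciejowski [1] measure the fraction $\alpha$ with the Lebesgue measure, because other search distributions seem hard to link to the optimal value. They conclude by proposing to exploit differentiability or convexity. This leaves two questions. How much can such structure save, if all algorithms are allowed? And is the Lebesgue measure then the right one to search with?

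We address both questions for criteria $U=g-h$, where $g$ is a known convex function and $h$ is an unknown one. This class covers criteria with Lipschitz gradient and is a standard model in global optimization [4]. We show that the best algorithm is essentially a pure random search, in which each extraction is followed by a convex program. The best search distribution, however, can be far from uniform. On every convex domain it needs only the square root of the worst-case number of uniform extractions, up to subexponential factors. This follows from an inequality for nonnegative matrices, which also improves the known bounds on the approximation of convex bodies by polytopes in high dimension.

In Section II we reduce the complexity of approximate domain optimization to a covering number (Theorem 1). In Section III we establish the square root law (Theorem 2), apply the same argument to convex criteria and polytopes (Theorem 3), and discuss related methods. In Section IV we evaluate the covering number for criteria with bounded curvature on the ball (Theorem 4). The proofs are in the Appendix.

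## II. Approximate domain optimizers

Let $\lambda$ be the Lebesgue measure and $|\cdot|$ the Euclidean norm. Logarithms are natural. Throughout, $n\ge2$, $\epsilon,\eta,\sigma\in(0,1)$ and $\alpha\in[0,1)$.

*Assumption 1:* $\Theta\subset\mathbb R^n$ is a convex body and $g$ is a convex function on an open convex neighborhood of $\Theta$. Both are known. The criterion $U:\Theta\to[0,1]$ is continuous, and $g-U$ is convex on $\Theta$.

If $\nabla U$ is $L$-Lipschitz, one can take $g(\theta)=\frac L2|\theta|^2$. Another example, after rescaling, is a two-stage stochastic program with a known concave investment cost and a convex expected recourse cost.

For a deterministic criterion, an *evaluation* at $\theta$ returns $U(\theta)$. For an expected value criterion $U(\theta)=\int u(x,\theta)P(dx;\theta)$, with $u\in[0,1]$, it returns $u(x,\theta)$ for a fresh extraction $x\sim P(dx;\theta)$. The cost of an algorithm is its number of evaluations.

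*Definition 1 (Approximate domain optimality [1]):* $\Theta(\epsilon,\alpha)$ is the set of points $\hat\theta\in\Theta$ with
$$\lambda\{\theta\in\Theta\mid U(\theta)>U(\hat\theta)+\epsilon\}\le\alpha\lambda(\Theta).$$

Since $U$ is continuous, $\Theta(\epsilon,0)$ consists of the points whose value is within $\epsilon$ of the global maximum.

Fix a measurable choice of subgradient $\nabla g$, and let
$$\ell_z(\theta)=g(z)+\langle\nabla g(z),\theta-z\rangle$$
be the tangent of $g$ at $z\in\Theta$. Let $\mathcal L$ be the closed convex hull of these tangents. It is a compact set of affine minorants of $g$. A *search distribution* is a probability measure $\mu$ on $\mathcal L$. Searching with the Lebesgue measure means extracting $\ell_z$ with $z$ uniform in $\Theta$.

*Definition 2 (Covering number):* A function $\ell\in\mathcal L$ *serves* a set $A\subseteq\Theta$ if $g(\theta)-\ell(\theta)\le\epsilon$ for some $\theta\in A$. The covering number $\tau(\epsilon,\alpha)$ is defined by
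$$\frac1{\tau(\epsilon,\alpha)}=\max_\mu\ \inf_A\ \mu\{\ell\mid\ell\text{ serves }A\},\tag{1}$$
where $A$ ranges over the nonempty closed subsets of $\Theta$ with $\lambda(A)\ge\alpha\lambda(\Theta)$.

The covering number depends on $\Theta$ and $g$, but not on $U$. Algorithm 1 uses the fact that $U-g+\ell$ is concave for every $\ell\in\mathcal L$.

> **Algorithm 1 (Independent restarts)**
>
> **for** $k=1,\dots,K$
> 1. Extract $\ell\sim\mu$.
> 2. Maximize $U-g+\ell$ over $\Theta$ within $\eta/2$, with success probability at least $1/2$. Call the result $\theta_k$.
> 3. Let $U_k$ be the average of $K'$ evaluations at $\theta_k$.
>
> **return** the $\theta_k$ with the largest $U_k$.

Let $S$ be a number of evaluations that always suffices for step 2. Up to logarithmic factors in the problem data, $S$ is polynomial in $n$ and $\log(1/\eta)$ for deterministic criteria. It is polynomial in $n$ and $1/\eta$ for expected value criteria [5], [6].

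*Theorem 1:* Let Assumption 1 hold and let $\tau=\tau(\epsilon,\alpha)$.

(a) Let $\mu$ attain the maximum in (1), and set
$$K=\Big\lceil2\tau\log\frac2{1-\sigma}\Big\rceil,\qquad K'=\Big\lceil\frac8{\eta^2}\log\frac{4K}{1-\sigma}\Big\rceil ,$$
or $K'=1$ for a deterministic criterion. Algorithm 1 uses at most $K(S+K')$ evaluations and returns a point of $\Theta(\epsilon+\eta,\alpha)$ with probability at least $\sigma$.

(b) Let $0\le\epsilon'<\epsilon$. Suppose that an adaptive randomized algorithm returns a point of $\Theta(\epsilon',\alpha)$ with probability at least $\sigma$, for every deterministic $U$ that satisfies Assumption 1 with the given $\Theta$ and $g$. Then it uses at least $\sigma\tau-1$ evaluations in the worst case.

The theorem holds for each domain and each $g$ separately. Part (b) applies in particular to simulated annealing, whatever the schedule and the proposal distribution. What remains is to find out how large $\tau$ is.

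## III. Optimal search distributions

### A. A square root law

We measure how far $g$ is from affine by
$$C=\sup\sum_{i,j}\nu_i\nu_j\big[g(\theta_i)-\ell_{\theta_j}(\theta_i)\big]
=\sup\frac12\sum_{i,j}\nu_i\nu_j\big\langle\nabla g(\theta_i)-\nabla g(\theta_j),\,\theta_i-\theta_j\big\rangle .$$
The supremum is over finite sets of points $\theta_i\in\Theta$ and probability vectors $\nu$. Equivalently, $C$ is the supremum of the trace of the cross-covariance of $\theta$ and $\nabla g(\theta)$. It does not change under affine changes of coordinates. If, in *any* norm, $\Theta$ has diameter $D$ and $\nabla g$ has dual norm at most $G$, then $C\le GD$.

For $t\ge1$, define $N_n(t)$ by
$$\log N_n(t)=\left(\sqrt{\frac{n+1}2\log t+\frac12}+\sqrt{\log(n+2)}\right)^2.\tag{2}$$
For fixed $t$ this gives $N_n(t)=t^{n/2}e^{O(\sqrt{n\log n})}$.

*Theorem 2:* Let $\Theta$ and $g$ be as in Assumption 1, and let $t\ge1$ satisfy $C\le t\epsilon$. Then, for all $\alpha$,
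$$\tau(\epsilon,\alpha)\le\tau(\epsilon,0)\le N_n(t).$$

Hence $(C/\epsilon)^{n/2}e^{o(n)}$ convex programs suffice for global optimization when $C/\epsilon\ge1$ is fixed. No smoothness of $g$ and no symmetry or roundness of $\Theta$ is required.

The Lebesgue measure does not achieve this. Let $\Theta$ be the unit ball and $g(\theta)=\max\{|\theta|-\rho,0\}$, with $\rho$ slightly larger than $\epsilon$. Then $C\le1$. A tangent at $z$ with $|z|>\rho$ lies $\rho$ below $g$ at the origin. A uniform extraction therefore serves $\{0\}$ with probability at most $\rho^n$, which is as close to $\epsilon^n$ as we wish.

Theorem 2 rests on the following inequality, which is the main new ingredient of the paper.

*Lemma 1:* Let $M$ be a square matrix with nonnegative entries and zero diagonal. Suppose that the quadratic form $\Phi(\xi)=\xi^TM\xi$ vanishes on a subspace of codimension at most $n+1$. Let $\nu$ be a probability vector with $\Phi(\nu)\le t\epsilon$, where $t\ge1$. Then there is a probability vector $w$ such that
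$$\nu\{i\mid(Mw)_i\le\epsilon\}\ge\frac1{N_n(t)}.$$

For quadratic $g$ on the ball and fixed $C/\epsilon\ge2$, Theorem 4 below gives $\tau(\epsilon,0)=(C/2\epsilon)^{n/2}e^{o(n)}$. So Theorem 2 is sharp up to a factor $2^{n/2+o(n)}$. We do not close this gap, and the following observation suggests that it is a hard one.

*Proposition 1:* Suppose that the unit ball $\Theta$ contains $k$ points at mutual distance at least $\delta$, where $0<\delta\le1$. Then there is a convex $g$ with $C\le1$ and $\tau(\epsilon,0)\ge k/n$ for $\epsilon=(1-1/n)\delta^2/2$.

If balls of radius $\delta/2$ pack $\mathbb R^n$ with density $\Delta$, some unit ball contains at least $\Delta(2/\delta)^n$ of their centers. Theorem 2 therefore contains Blichfeldt's bound $\Delta\le2^{-n/2+o(n)}$. Replacing $C$ by $C/2$ in Theorem 2 would prove that Minkowski's lower bound $2^{-n}$ has the right exponent, which to our knowledge is open. See [7] for these bounds.

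### B. Convex criteria and polytopes

In worst-case analysis the criterion to be maximized is often convex and entirely unknown. Lemma 1 also yields a search distribution for this problem, now on $\Theta$ itself.

*Theorem 3:* For every convex body $\Theta\subset\mathbb R^n$ and every $\epsilon\in(0,1)$, there are a point $c\in\Theta$ and a probability measure $\mu$ on $\Theta$ with the following property. Every closed half-space that meets
$$\Theta_\epsilon=\epsilon c+(1-\epsilon)\Theta$$
has $\mu$-measure at least $1/N_n(1/\epsilon)$.

This links domain optimality with respect to $\mu$ to value optimality.

*Corollary 1:* Let $c$ and $\mu$ be as in Theorem 3, and let $U$ be continuous and quasi-convex on $\Theta$. If
$$\mu\{\theta\mid U(\theta)>U(\hat\theta)+\eta\}<1/N_n(1/\epsilon),$$
then $U(\theta)\le U(\hat\theta)+\eta$ for all $\theta\in\Theta_\epsilon$.

Let $V_n(\epsilon)$ be the least number $V$ with the following property: for every convex body $\Theta\subset\mathbb R^n$, there is a polytope with at most $V$ vertices that lies in $\Theta$ and contains a translate of $(1-\epsilon)\Theta$. In robust control terms, $V_n(\epsilon)$ scenarios from an uncertainty set certify any convex specification on a slightly shrunken copy of the set.

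*Corollary 2:* Let $N=N_n(1/\epsilon)$. Then
$$\max\Big\{[\epsilon(2-\epsilon)]^{-\frac{n-1}2},\ (4/3)^{\frac{n(1-\epsilon)-6}4}\Big\}\le V_n(\epsilon)\le O(nN\log N),$$
with an absolute implied constant. In particular, $V_n(\epsilon)\le\epsilon^{-n/2}e^{o(n)}$ for fixed $\epsilon$.

The first lower bound is the classical one for the ball. The second shows that the exponent is linear in $1-\epsilon$ as $\epsilon\to1$, even though the translate may be chosen freely.

### C. Related methods

Independent sampling [3] and the MCMC method of [1], [2] need no structure beyond measurability and boundedness. For a guarantee on the optimal value, their bounds grow at least like $\epsilon^{-n}$. At the other extreme, simulated annealing runs in polynomial time if the criterion is uniformly within $O(\epsilon/n)$ of a concave function [6]. Assumption 1 allows much larger departures from concavity. For a recent study of restarts in the context of Langevin dynamics, see [8].

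The two devices behind Theorem 1 are classical. Replacing $g$ by a tangent is the basic step of difference-of-convex programming [9], and hiding a bump is the standard route to lower bounds [5]. The point of Theorem 1 is that both lead to the same number, for every $\Theta$, $g$, $\epsilon$ and $\alpha$.

The halving of the exponent in convex approximation goes back to Dudley [10] and to Bronshtein and Ivanov [11]. Their constructions are Euclidean, and on a general body they lose a factor $n^{O(n)}$. The later bounds on the number of vertices are as follows.

- Barvinok [12] obtains $(O(\epsilon^{-1/2}\log(1/\epsilon)))^n$ vertices for symmetric bodies and small $\epsilon$.
- Naszódi, Nazarov and Ryabogin [13] obtain $e^{O(n)}\epsilon^{-(n-1)/2}$ vertices for all bodies and $\epsilon<1/2$, with the centroid as center. See also [14].
- Naszódi [15] shows that about $\epsilon^{-n}$ uniform random points suffice, up to lower order factors. Our passage from a measure to a polytope follows his.

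For fixed $\epsilon$ and large $n$, Corollary 2 removes the factor $e^{O(n)}$ from the second bound and takes the square root of the third. In exchange, our center depends on $\epsilon$ and need not be the centroid. The bound of [13] remains better for fixed $n$ as $\epsilon\to0$. For symmetric bodies and $\epsilon$ near $1$, the general estimate of [12] remains better. Lower bounds for centered bodies are studied by Huang and Rudelson [16].

Lemma 1 trades relative entropy for a smaller covariance. The rate of this trade was suggested by Eldan's stochastic localization [17]. Our proof instead examines a minimizer on the simplex, in the spirit of Motzkin and Straus [18], and counts eigenvalues.

## IV. Criteria with bounded curvature on the ball

Theorems 2 and 3 assert that a search distribution exists, but give no efficient way to extract from it. In the following case both the distribution and the covering number are explicit.

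*Assumption 2:* Assumption 1 holds with $\Theta$ the Euclidean unit ball and $g(\theta)=\frac L2|\theta|^2$. Moreover, $\epsilon\le L/2$.

For twice differentiable criteria, the condition on $U$ is $\nabla^2U\preceq LI$. Here $C=L$. Let $\omega(\phi)$ be the normalized measure of a cap of angular radius $\phi$ on the unit sphere, with $\omega(\phi)=1$ for $\phi\ge\pi$.

*Theorem 4:* Under Assumption 2, define $\phi\in[0,\pi)$ and $\psi\in(0,\pi/2]$ by $\omega(\phi)=\alpha$ and $\sin\psi=\sqrt{2\epsilon/L}$. Then
$$\frac1{e(n+1)^2}\ \le\ \tau(\epsilon,\alpha)\,\omega(\phi+\psi)\ \le\ \frac{en}{\sin\psi}.$$
The upper bound is achieved by extracting $\ell_z$, where $|z|$ is uniform in $[0,1]$ and $z/|z|$ is independent and uniform on the sphere.

In words, the residual domain and the value imprecision are both angles, and only their sum matters. Write $\alpha=a^n$ and $b=\sqrt{2\epsilon/L}$, with $a$ and $b$ fixed. Since $\omega(\phi)^{1/n}\to\sin\phi$ for $\phi\le\pi/2$,
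$$\lim_{n\to\infty}\tau^{1/n}=\begin{cases}\big(a\sqrt{1-b^2}+b\sqrt{1-a^2}\big)^{-1},&a^2+b^2<1,\\ 1,&a^2+b^2\ge1.\end{cases}$$
As $b\to0$ we recover the cost $1/\alpha$ of independent sampling. At $a=0$ we obtain the exact exponential rate $(L/2\epsilon)^{n/2}$ of global optimization over this class. There is also a range in which an exponentially small residual domain is cheap.

*Corollary 3:* Under Assumption 2, Algorithm 1 with the distribution of Theorem 4 and $K=O\big(n\sqrt{L/\epsilon}\,\log\frac2{1-\sigma}\big)$ restarts returns a point of $\Theta(\epsilon+\eta,\,e^{-n\epsilon/L})$ with probability at least $\sigma$.

## V. Concluding remarks

For differences of a known and an unknown convex function, the worst-case cost of approximate domain optimization is governed by a covering number, and independent restarts attain it (Theorem 1). On every convex body, a good search distribution halves the worst-case exponent of uniform search (Theorems 2 and 3). On the ball, with bounded curvature, the exponent is known for all $\epsilon$ and $\alpha$ (Theorem 4).

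Three questions remain. The first is whether the distributions of Theorems 2 and 3 can be sampled efficiently. The second is whether the subexponential factor in (2) can be made polynomial. The third is the exact worst-case growth rate of $\tau(\epsilon,0)$ per dimension, which lies between $\sqrt{C/2\epsilon}$ and $\sqrt{C/\epsilon}$.

## Appendix

### A. Proof of Lemma 1

The hypotheses on $M$ pass to principal submatrices, so we may assume that all $\nu_i>0$. Put
$$m=n+1,\qquad\epsilon_0=\frac{m\epsilon}{m+1},\qquad a=\frac m2\log t+\frac12,\qquad b=\log(m+1).$$
Let $q=1+\sqrt{b/a}$ and $q'=1+\sqrt{a/b}$. These are conjugate exponents, and $qa+q'b=\log N_n(t)$. For a nonzero vector $w\ge0$, let
$$R(w)=\frac1{q-1}\log\sum_iw_i^q\nu_i^{1-q}.$$
On probability vectors this is the Rényi divergence from $\nu$. We claim that some probability vector $w$ satisfies
$$\Phi(w)\le\epsilon_0\qquad\text{and}\qquad R(w)\le qa.\tag{3}$$

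*Step 1: the claim implies the lemma.* Let $I=\{i\mid(Mw)_i\le\epsilon\}$. The numbers $(Mw)_i$ are nonnegative, and their mean under $w$ is $\Phi(w)$. By Markov's inequality, $w(I)\ge1-\epsilon_0/\epsilon=e^{-b}$. By Hölder's inequality,
$$w(I)\le\Big(\sum_iw_i^q\nu_i^{1-q}\Big)^{1/q}\nu(I)^{1/q'}=\big(e^{R(w)}\nu(I)\big)^{1/q'}.$$
Hence $\nu(I)\ge e^{-qa-q'b}=1/N_n(t)$.

*Step 2: a variational problem.* If $\Phi(\nu)\le\epsilon_0$, then $w=\nu$ satisfies (3). Otherwise, fix $\kappa>qm/2$ and consider
$$F(w)=R(w)+\kappa\log\Phi(w)-(q'+2\kappa)\log\sum_iw_i.$$
This function is unchanged when $w$ is multiplied by a positive number. Let $w$ minimize $F$ over the compact set of probability vectors with $\Phi\ge\epsilon_0$. We show that $\Phi(w)=\epsilon_0$.

Suppose that $\Phi(w)>\epsilon_0$, and restrict all indices to the support of $w$. For a vector $h$, put $\xi_i=w_ih_i$. By scale invariance, $s\mapsto F(w+s\xi)$ has a local minimum at $s=0$ for *every* $h$. Define probability vectors $p$ and $r$ by
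$$p_i=\frac{w_i^q\nu_i^{1-q}}{\sum_jw_j^q\nu_j^{1-q}},\qquad r_i=\frac{w_i\,((M+M^T)w)_i}{2\Phi(w)}.$$
Write $E_p$, $E_r$ and $E_w$ for the corresponding averages. The first derivative at $s=0$ vanishes, so
$$q'E_ph+2\kappa E_rh=(q'+2\kappa)E_wh.\tag{4}$$
The second derivative is nonnegative, so
$$0\le qE_p(h^2)-qq'(E_ph)^2+2\kappa\frac{\Phi(\xi)}{\Phi(w)}-4\kappa(E_rh)^2+(q'+2\kappa)(E_wh)^2.$$
By (4) and the convexity of the square, the last term is at most $q'(E_ph)^2+2\kappa(E_rh)^2$. It is therefore absorbed by the two negative squares, and
$$0\le qE_p(h^2)+2\kappa\frac{\Phi(\xi)}{\Phi(w)}\qquad\text{for every }h.\tag{5}$$

*Step 3: counting eigenvalues.* Consider the symmetric matrix
$$B_{ij}=\frac{w_iw_j}{\sqrt{p_ip_j}}\cdot\frac{M_{ij}+M_{ji}}2.$$
For $y_i=\sqrt{p_i}\,h_i$ we have $y^TBy=\Phi(\xi)$ and $|y|^2=E_p(h^2)$. This gives three facts.

1. By (5), every eigenvalue of $B$ is at least $-q\Phi(w)/(2\kappa)$, which is strictly greater than $-\Phi(w)/m$.
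2. $B$ has at most $m$ negative eigenvalues, because its quadratic form vanishes on a subspace of codimension at most $m$.
3. $B$ has an eigenvalue of at least $\Phi(w)$, as the choice $h\equiv1$ shows.

Together they imply that the trace of $B$ is positive. But $B$ has zero diagonal. This contradiction shows that $\Phi(w)=\epsilon_0$.

*Step 4: conclusion.* Since $F(w)\le F(\nu)$ and $R(\nu)=0$,
$$R(w)\le\kappa\log\frac{\Phi(\nu)}{\epsilon_0}\le\kappa\Big(\log t+\frac1m\Big)=\frac{2\kappa}m\,a.$$
Let $\kappa$ decrease to $qm/2$ and take a limit point of the minimizers. It satisfies (3). ∎

### B. Duality and proof of Theorem 2

We first show that the maximum in (1) is attained, and that
$$\frac1{\tau(\epsilon,\alpha)}=\inf_\nu\ \max_{\ell\in\mathcal L}\ \nu\{A\mid\ell\text{ serves }A\},\tag{6}$$
where $\nu$ ranges over finitely supported distributions on the sets allowed in (1).

Let $\beta$ be the right-hand side. Averaging over $\nu$ shows that no $\mu$ achieves more than $\beta$ in (1).

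For the converse, the functions that serve a given $A$ form a closed subset of $\mathcal L$. The measures $\mu$ that give this subset mass at least $\beta$ therefore form a weakly compact set. Any finitely many of these compact sets intersect, by the minimax theorem for finite games. Hence all of them intersect, which proves (6).

We now prove Theorem 2. Clearly $\tau(\epsilon,\alpha)\le\tau(\epsilon,0)$. Let $\nu$ be a distribution on nonempty closed sets $A_1,\dots,A_k$. Choose $\theta_i\in A_i$ and put
$$M_{ij}=g(\theta_i)-\ell_{\theta_j}(\theta_i).$$
This matrix is nonnegative, has zero diagonal, and satisfies $\Phi(\nu)\le C\le t\epsilon$.

Suppose that $\sum_i\xi_i=0$ and $\sum_i\xi_i\theta_i=0$. Then $\sum_i\xi_iM_{ij}=\sum_i\xi_ig(\theta_i)$ does not depend on $j$, so $\Phi(\xi)=0$. These are $n+1$ linear conditions, so Lemma 1 applies and gives a probability vector $w$.

The function $\ell=\sum_jw_j\ell_{\theta_j}$ belongs to $\mathcal L$ and satisfies $g(\theta_i)-\ell(\theta_i)=(Mw)_i$. It therefore serves sets of total $\nu$-mass at least $1/N_n(t)$. The theorem follows from (6). ∎

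### C. Proof of Theorem 1

(a) If $\alpha>0$, let $U_\alpha$ be the largest $v$ with $\lambda\{U\ge v\}\ge\alpha\lambda(\Theta)$. If $\alpha=0$, let $U_\alpha=\max U$. In both cases $\lambda\{U>U_\alpha\}\le\alpha\lambda(\Theta)$, and the set $A=\{U\ge U_\alpha\}$ is allowed in (1).

Suppose that in round $k$ the function $\ell$ serves $A$, at a point $\theta\in A$, and that step 2 succeeds. Since $\ell\le g$,
$$U(\theta_k)\ge(U-g+\ell)(\theta_k)\ge(U-g+\ell)(\theta)-\frac\eta2\ge U_\alpha-\epsilon-\frac\eta2.$$
Each round has probability at least $1/(2\tau)$ of achieving this. So all $K$ rounds fail with probability at most $(1-\sigma)/2$.

By Hoeffding's inequality, $|U_k-U(\theta_k)|\le\eta/4$ for all $k$, except with probability at most $2Ke^{-K'\eta^2/8}\le(1-\sigma)/2$. For deterministic criteria there is no estimation error.

Thus, with probability at least $\sigma$, the output has value at least $U_\alpha-\epsilon-\eta$. It then lies in $\Theta(\epsilon+\eta,\alpha)$.

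(b) For a set $A$ allowed in (1), let $Z_A$ be the set of $z\in\Theta$ such that $\ell_z$ does not serve $A$. Define
$$U_A=\min\Big\{\epsilon,\ \inf_{z\in Z_A}(g-\ell_z)\Big\}.$$
This function is Lipschitz and takes values in $[0,\epsilon]$. Moreover, $g-U_A=\max\{g-\epsilon,\sup_{z\in Z_A}\ell_z\}$ is convex. So $U_A$ satisfies Assumption 1. It equals $\epsilon$ on $A$ and $0$ on $Z_A$.

The set $\{U_A>\epsilon'\}$ is relatively open and contains the nonempty closed set $A$. Since $\Theta$ is connected, either $A=\Theta$ or this open set has strictly larger measure than $A$. In both cases its measure exceeds $\alpha\lambda(\Theta)$. Hence, for the criterion $U_A$, no point of $Z_A$ lies in $\Theta(\epsilon',\alpha)$.

Consider an algorithm that uses at most $T$ evaluations, and extract $A\sim\nu$ independently of its random choices. Run the algorithm on $U\equiv0$. Its evaluation points and its output are at most $T+1$ points, all independent of $A$. If they all lie in $Z_A$, the run on $U_A$ with the same random choices is identical, and it fails. A union bound gives
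$$\sigma\le(T+1)\max_{\ell\in\mathcal L}\nu\{A\mid\ell\text{ serves }A\}.$$
Taking the infimum over $\nu$ and using (6), we obtain $T+1\ge\sigma\tau$. ∎

### D. Proof of Proposition 1

Let the points be $z_1,\dots,z_k$. Put $f_j(\theta)=\langle z_j,\theta\rangle-|z_j|^2/2$ and $g=\max_jf_j$. Both $\theta$ and $\nabla g(\theta)$ lie in the unit ball, so $C\le1$ by the Cauchy–Schwarz inequality.

Every $\ell\in\mathcal L$ is a convex combination $\sum_jv_jf_j$. Since $g(z_i)-f_j(z_i)=|z_i-z_j|^2/2$,
$$g(z_i)-\ell(z_i)\ge(1-v_i)\delta^2/2.$$
So $\ell$ can serve $\{z_i\}$ only if $v_i\ge1/n$, which holds for at most $n$ indices. Apply (6) with $\nu$ uniform on the sets $\{z_i\}$. ∎

### E. Proof of Theorem 3

Write $N=N_n(1/\epsilon)$ and $H(u)=\max_{\theta\in\Theta}\langle u,\theta\rangle$. Put
$$f(u,c,\theta)=\epsilon\langle u,c\rangle+(1-\epsilon)H(u)-\langle u,\theta\rangle .$$
A closed half-space with inner normal $u$ that meets $\Theta_\epsilon$ contains $\{\theta\mid f(u,c,\theta)\le0\}$. So it suffices to find $c$ and $\mu$ such that all these sets have mass at least $1/N$.

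For $\delta>0$, let $\chi_\delta=\exp(-\max\{f,0\}/\delta)$. This function is continuous, and it decreases to the indicator of $\{f\le0\}$ as $\delta\downarrow0$. For each $u$ and $\delta$, the pairs $(c,\mu)$ with
$$\int\chi_\delta(u,c,\theta)\,\mu(d\theta)\ge1/N\tag{7}$$
form a closed subset of a compact space. By the finite intersection property, it suffices to satisfy (7) for one $\delta$ and finitely many directions $u_1,\dots,u_k$.

Choose $\theta_i\in\Theta$ with $\langle u_i,\theta_i\rangle=H(u_i)$. For a probability vector $\nu$, define
$$c(\nu)=\sum_j\nu_j\theta_j,\qquad W(c,\nu)=\max_{\theta\in\Theta}\sum_i\nu_i\chi_\delta(u_i,c,\theta).$$

We first show that $W(c(\nu),\nu)\ge1/N$. For $i,j$ in the support of $\nu$, put
$$d_i=\langle u_i,\theta_i-c(\nu)\rangle,\qquad M_{ij}=\langle u_i,\theta_i-\theta_j\rangle/d_i .$$
The numerators in row $i$ are nonnegative, and their $\nu$-average is $d_i$. If $d_i=0$ they all vanish, and we set the row to zero. Then $\Phi(\nu)\le1$, and $M\xi=0$ whenever $\sum_j\xi_j=0$ and $\sum_j\xi_j\theta_j=0$.

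Let $w$ be given by Lemma 1 with $t=1/\epsilon$, and let $\theta=\sum_jw_j\theta_j$. Then
$$f(u_i,c(\nu),\theta)=d_i\big[(Mw)_i-\epsilon\big].$$
This is nonpositive on a set of indices of $\nu$-mass at least $1/N$, so $W(c(\nu),\nu)\ge1/N$.

It remains to choose one center for all $\nu$. The function $W$ is continuous, and convex in its second argument. The correspondence
$$\nu\ \mapsto\ \operatorname{argmin}_{\nu'}W(c(\nu),\nu')$$
therefore has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\nu^*$. With $c=c(\nu^*)$,
$$\min_{\nu'}W(c,\nu')=W(c(\nu^*),\nu^*)\ge1/N .$$
The minimax theorem now gives a measure $\mu$ that satisfies (7) for $u_1,\dots,u_k$. ∎

### F. Proofs of Corollaries 1 and 2

*Corollary 1.* The set $\{U\le U(\hat\theta)+\eta\}$ is compact and convex. If it misses a point of $\Theta_\epsilon$, it is disjoint from a closed half-space that contains this point. That half-space has $\mu$-measure at least $1/N_n(1/\epsilon)$, contrary to the hypothesis. ∎

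*Corollary 2, upper bound.* Half-spaces in $\mathbb R^n$ have VC dimension $n+1$. By the net theorem of Haussler and Welzl [19], there are $O(nN\log(nN))$ points of $\Theta$ that meet every half-space of $\mu$-measure at least $1/N$. By Theorem 3 and separation, their convex hull contains $\Theta_\epsilon$. Since $N\ge n+2$, we have $\log(nN)\le2\log N$.

*Corollary 2, lower bounds.* Let $k\ge1$ be such that $d=\lfloor(n+1)/k\rfloor-1\ge2$. Choose integers $d_1,\dots,d_k\ge d$ with $\sum_i(d_i+1)=n+1$. Consider the $n$-dimensional convex body
$$\Theta=\Big\{(t_i,x_i)_{i\le k}\ \Big|\ x_i\in\mathbb R^{d_i},\ |x_i|\le t_i,\ \sum_it_i=1\Big\}.$$
Let $P\subseteq\Theta$ be a polytope with $V$ vertices that contains a translate $\epsilon c+(1-\epsilon)\Theta$. The point $c$ is the fixed point of a contraction of $\Theta$, so $c\in\Theta$. Choose a block $i$ with $t_i(c)\le1/k$.

Consider the map $x_i/t_i$, defined where $t_i>0$, with values in the unit ball of $\mathbb R^{d_i}$. It sends $P$ into the convex hull of the images of at most $V$ vertices. The image of $\epsilon c+(1-\epsilon)\Theta$ contains a ball of radius
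$$r=\frac{1-\epsilon}{1-\epsilon+\epsilon/k},$$
as one sees from the points of $\Theta$ with $t_i=1$.

Hence, for at least half of all unit vectors $u$, the image $v$ of some vertex satisfies $\langle u,v\rangle\ge r$. For a fixed $v$ with $|v|\le1$, the fraction of such $u$ is at most $\frac12(1-r^2)^{(d_i-1)/2}$, by the standard bound on spherical caps. Therefore
$$V\ge(1-r^2)^{-(d-1)/2}.$$

The choice $k=1$ gives the first lower bound. The second is trivial if $n(1-\epsilon)\le6$. Otherwise, take $k=\lceil1/(1-\epsilon)\rceil\le2/(1-\epsilon)$. Then $r\ge1/2$ and $d-1\ge n(1-\epsilon)/2-3>0$, which gives the second bound. ∎

### G. Proofs of Theorem 4 and Corollary 3

Here $g(\theta)-\ell_z(\theta)=\frac L2|\theta-z|^2$. So $\ell_z$ serves $A$ if and only if $z$ is within distance $\sin\psi$ of $A$. Every element of $\mathcal L$ lies below the tangent at some point of $\Theta$, so only tangents need be considered.

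The derivative of $\omega$ on $[0,\pi]$ is proportional to $\sin^{n-2}$. Hence $\omega$ is log-concave, and
$$\omega(sx)\ge s^{n-1}\omega(x)\qquad(0\le s\le1,\ x\ge0).\tag{8}$$
We also use, for $0\le x\le y\le\pi/2$,
$$\sin^2y-\sin^2x=\sin(y-x)\sin(y+x)\ge\sin^2(y-x).\tag{9}$$

*Upper bound.* Let $A$ be allowed in (1). For some $r\in[0,1]$, the set $E$ of unit vectors $u$ with $ru\in A$ is nonempty and has normalized measure at least $\alpha$. Put $\psi_-=(1-1/n)\psi$.

By the isoperimetric inequality on the sphere, caps have the smallest neighborhoods among sets of given measure [20]. So $z/|z|$ is within angle $\psi_-$ of some $u\in E$ with probability at least $\omega(\phi+\psi_-)$. By (8), this is at least $\omega(\phi+\psi)/e$. On this event,
$$|z-ru|^2\le\big(|z|-r\cos\psi_-\big)^2+\sin^2\psi_-.$$
By (9), the right-hand side is at most $\sin^2\psi$ whenever $|z|$ is within $\sin(\psi/n)$ of $r\cos\psi_-$. This happens, independently, with probability at least $\sin(\psi/n)\ge(\sin\psi)/n$. Multiplying the two probabilities gives the upper bound.

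*Lower bound.* Put $\psi_+=(1+1/n)\psi$. If $\psi_+\ge\pi/2$, then $\omega(\phi+\psi)\ge1/(2e)$ by (8). If $(n+1)^2\alpha>1$, then $\omega(\phi+\psi)>(n+1)^{-2}$. In both cases the bound follows from $\tau\ge1$.

Otherwise, let $r_0=\sin\psi/\sin\psi_+$ and define $\phi'\in[0,\pi]$ by $\omega(\phi')=(n+1)^2\alpha$. By (9), and since $\psi_+=(n+1)\psi/n$,
$$1-r_0^n\ge1-r_0^2\ge\frac{\sin^2(\psi/n)}{\sin^2\psi_+}\ge\frac1{(n+1)^2}.$$
For every unit vector $v$, the set
$$A_v=\{ru\mid r_0\le r\le1,\ |u|=1,\ \angle(u,v)\le\phi'\}$$
is therefore allowed in (1).

A point within distance $\sin\psi$ of $A_v$ is nonzero and makes an angle of at most $\phi'+\psi_+$ with $v$. So, for uniformly random $v$, any fixed tangent serves $A_v$ with probability at most
$$\omega(\phi'+\psi_+)\le e\,\omega(\phi'+\psi)\le e(n+1)^2\,\omega(\phi+\psi).$$
The first inequality follows from (8). The second follows from log-concavity if $\alpha>0$, and is trivial if $\alpha=0$. Averaging over any search distribution gives the lower bound. ∎

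*Corollary 3.* The cap estimate [20, Lemma 2.2] gives
$$\omega(\pi/2-\psi)\le e^{-n\sin^2\psi/2}=e^{-n\epsilon/L}.$$
So $\phi+\psi\ge\pi/2$ when $\alpha=e^{-n\epsilon/L}$. The distribution of Theorem 4 then serves every allowed set with probability at least $(\sin\psi)/(2en)$. The proof of Theorem 1(a) applies with $2en/\sin\psi$ in place of $\tau$. ∎

## References

[1] A. Lecchini-Visintini, J. Lygeros, and J. Maciejowski, "On the approximate domain optimization of deterministic and expected value criteria," in *Proc. 47th IEEE Conference on Decision and Control*, Cancun, 2008.

[2] A. Lecchini-Visintini, J. Lygeros, and J. Maciejowski, "Stochastic optimization on continuous domains with finite-time guarantees by Markov chain Monte Carlo methods," *IEEE Trans. Automatic Control*, vol. 55, 2010.

[3] M. Vidyasagar, "Randomized algorithms for robust controller synthesis using statistical learning theory," *Automatica*, vol. 37, pp. 1515–1528, 2001.

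[4] R. Horst and H. Tuy, *Global Optimization: Deterministic Approaches*, 3rd ed., Springer, 1996.

[5] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[6] A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin, "Escaping the local minima via simulated annealing: Optimization of approximately convex functions," in *Proc. Conference on Learning Theory*, 2015.

[7] J. H. Conway and N. J. A. Sloane, *Sphere Packings, Lattices and Groups*, 3rd ed., Springer, 1999.

[8] I. Kontoyiannis and S. Meyn, "Fast PAC global optimization via restarted Langevin: Exploration, exploitation, and degenerate cooling," arXiv:2609.06196, 2026.

[9] Pham Dinh Tao and Le Thi Hoai An, "Convex analysis approach to d.c. programming: Theory, algorithms and applications," *Acta Math. Vietnamica*, vol. 22, pp. 289–355, 1997.

[10] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approximation Theory*, vol. 10, pp. 227–236, 1974.

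[11] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, vol. 16, pp. 852–853, 1975.

[12] A. Barvinok, "Thrifty approximations of convex bodies by polytopes," *Int. Math. Res. Notices*, no. 16, pp. 4341–4356, 2014.

[13] M. Naszódi, F. Nazarov, and D. Ryabogin, "Fine approximation of convex bodies by polytopes," *Amer. J. Math.*, vol. 142, pp. 809–820, 2020.

[14] S. Arya, G. D. da Fonseca, and D. M. Mount, "Economical convex coverings and applications," in *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2023.

[15] M. Naszódi, "Approximating a convex body by a polytope using the epsilon-net theorem," *Discrete Comput. Geom.*, vol. 61, pp. 686–693, 2019.

[16] H. Huang and M. Rudelson, "Hardness of approximation of centered convex bodies by polytopes," arXiv:2602.23034, 2026.

[17] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, vol. 176, pp. 737–755, 2020.

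[18] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canadian J. Math.*, vol. 17, pp. 533–540, 1965.

[19] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, pp. 127–151, 1987.

[20] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge University Press, 1997, pp. 1–58.
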